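\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\Av}{\operatorname{Av}}

\title{A short proof of the complete expansion\\ for the overlap function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the Sherrington--Kirkpatrick model without external field, at any fixed inverse temperature $\beta<1$, the second moment of the overlap has an asymptotic expansion to all orders in $1/N$. We give a short proof of this known theorem, with an explicit recursion for the coefficients. The proof applies Taylor's formula to a single symmetry identity. Unlike the earlier proofs, it needs no sharp moment bounds for the overlap.
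\end{abstract}

\section{Introduction}

\subsection{The model}

Let $(g_{i,j})_{1\le i<j\le N}$ be independent standard Gaussian variables. The Sherrington--Kirkpatrick (SK) model at inverse temperature $\beta\geq0$ is the random probability measure on $\Sigma_N=\{-1,1\}^N$ proportional to $e^{\beta H(\sigma)}$, where
\[
H(\sigma)=\frac1{\sqrt N}\sum_{1\le i<j\le N}g_{i,j}\sigma_i\sigma_j .
\]
Independent samples $\sigma^1,\sigma^2,\ldots$ from this measure are called replicas. We write $\langle f\rangle$ for the average over the replicas and put $\nu(f)=\E\langle f\rangle$. The overlap of the replicas $a$ and $b$ is
\[
R_{a,b}=\frac1N\sum_{i=1}^N\sigma_i^a\sigma_i^b .
\]
Throughout, $\beta<1$ is fixed and $N\to\infty$. Implied constants may depend on everything except $N$ and the parameter $t$ introduced below.

\subsection{Earlier results}

Talagrand \cite{Ta} showed that $\nu(R_{1,2}^2)\sim 1/(N(1-\beta^2))$ and asked for the complete expansion. Bardina, M\'arquez-Carreras, Rovira and Tindel \cite{BMRT} proved that it exists to every order $k$, with error $O(N^{-k-1})$, and that it begins with
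\begin{equation}\label{E:two}
\nu(R_{1,2}^2)=\frac1{N(1-\beta^2)}-\frac{\beta^2(1+\beta^2)}{N^2(1-\beta^2)^4}+O(N^{-3}).
\end{equation}
Bezerra \cite[Theorem 1.6]{Be} expressed all its coefficients through the expansions of certain cavity moments, with error $O(N^{-k-1/2})$. This is the theorem we reprove.

Both proofs move back and forth between the full system and the cavity system, and between full and truncated overlaps. In \cite{BMRT} this takes four transformations and three parity cases. In \cite{Be} it takes three successive expansion formulas and a lemma with three cases. Both also import from \cite{Ta} the sharp bounds $\nu(R_{1,2}^{2p})=O(N^{-p})$ for all $p$ and all $\beta<1$, and an inequality comparing the two systems.

\subsection{The cavity interpolation}

Following \cite{Ta}, we weaken the coupling of the last spin. For $t\in[0,1]$ let
\[
H_t(\sigma)=\frac1{\sqrt N}\sum_{i<j<N}g_{i,j}\sigma_i\sigma_j+\sqrt{\frac tN}\,\sigma_N\sum_{i<N}g_{i,N}\sigma_i,
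\qquad Z_t=\sum_{\sigma}e^{\beta H_t(\sigma)} .
\]
Define $\langle\cdot\rangle_t$ and $\nu_t$ as above, with $H_t$ in place of $H$, so that $\nu_1=\nu$. Put $\epsilon_a=\sigma_N^a$ and
\[
y_{a,b}=\epsilon_a\epsilon_b\,\frac1N\sum_{i<N}\sigma_i^a\sigma_i^b=\epsilon_a\epsilon_bR_{a,b}-\frac1N .
\]
Note that $|y_{a,b}|\le1$.

\subsection{Notation}

A \emph{polynomial} is a formal polynomial in the variables $y_{a,b}$, $1\le a<b$, with real coefficients independent of $N$. Under $\nu_t$ it is read as a function of the replicas. A \emph{monomial} is a product of these variables. It is \emph{even} if every replica label occurs in it an even number of times.

For a monomial $Y$, let $Y^+$ be obtained by replacing each factor $y_{a,b}$ by $y_{a,b}+1/N$. Then
\begin{equation}\label{E:plus}
Y^+=\sum_{i\ge0}N^{-i}\,Y_i ,
\end{equation}
where $Y_i$ is the sum of the $\binom{\deg Y}{i}$ products obtained by deleting $i$ factors from $Y$. In particular $Y_0=Y$, and $Y_i=0$ for $i>\deg Y$.

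We define a linear operator $D$ on polynomials by $D1=0$ and, for a monomial $Y$ whose largest label is $n$,
\begin{equation}\label{E:D}
\begin{gathered}
DY=\beta^2\,Y\Delta_n,\\
\Delta_n=\sum_{a<b\le n}y_{a,b}-n\sum_{a\le n}y_{a,n+1}+\frac{n(n+1)}2\,y_{n+1,n+2}.
\end{gathered}
\end{equation}
Thus $D$ raises degrees by one.

The following notation serves only to state the theorem in the form of \cite{Be}. A term of $D^\ell y_{1,2}$ arises by choosing a term of the appropriate $\Delta_n$ at each of $\ell$ steps. Let $l=(l_1,l_1',\ldots,l_\ell,l_\ell')$ list the chosen labels, let $y_l=\prod_i y_{l_i,l_i'}$, and let $\rho(l)$ be the product of the chosen coefficients. Sort these sequences into sets $C_{\ell,m}$, $1\le m\le3^\ell$, according to which of the three parts of $\Delta_n$ is used at each step. Then
\begin{equation}\label{E:rho}
D^\ell y_{1,2}=\beta^{2\ell}\sum_{m=1}^{3^\ell}\sum_{l\in C_{\ell,m}}\rho(l)\,y_{1,2}\,y_l .
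\end{equation}

\subsection{Contributions}

We give new proofs of the two expansions below.

\begin{lemma}\label{L:main}
Let $0\le\beta<1$. There are linear forms $\lambda_0,\lambda_1,\ldots$ on the space of polynomials such that, for every polynomial $f$ and every $k\ge0$,
\begin{equation}\label{E:exp}
\nu_0(f)=\sum_{j=0}^k\frac{\lambda_j(f)}{N^j}+O(N^{-k-1}).
\end{equation}
They are determined by the following rules.
\begin{itemize}
\item[(a)] $\lambda_0(1)=1$, and $\lambda_j(1)=0$ for $j\ge1$. If a monomial $Y$ is not even, or if $\deg Y>2j$, then $\lambda_j(Y)=0$.
\item[(b)] If $P=y_{a,b}Q$ is an even monomial, then
\begin{align*}
(1-\beta^2)\lambda_j(P)={}&\sum_{r\ge2}\frac{\lambda_j(D^rQ)}{r!}-\sum_{r\ge1}\frac{\lambda_j(D^rP)}{r!}\\
&+\sum_{i=1}^{j}\sum_{r\ge0}\frac{\lambda_{j-i}\big(D^r(Q_i-P_i)\big)}{r!}.
\end{align*}
\end{itemize}
\end{lemma}

By (a), only $r\le 2j$ contributes to (b). Every term on the right of (b) has either a smaller index, or the same index and a larger degree. Since degrees above $2j$ give zero, the recursion terminates.

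\begin{theorem}\label{T:main}
Let $0\le\beta<1$ and $k\ge1$. Then
\[
\nu(R_{1,2}^2)=\frac1N+\sum_{j=1}^{k}\frac{c_j(\beta)}{N^j}+O(N^{-k-1}),
\]
where
\[
c_j(\beta)=\sum_{\ell=1}^{2k-1}\frac{\lambda_j(D^\ell y_{1,2})}{\ell!}
=\sum_{\ell=1}^{2k-1}\sum_{m=1}^{3^\ell}\sum_{\substack{l\in C_{\ell,m}\\ y_{1,2}y_l\text{ even}}}
\frac{\beta^{2\ell}\rho(l)}{\ell!}\,\lambda_j(y_{1,2}\,y_l).
\]
\end{theorem}

The numbers $\lambda_j^l$ of \cite{Be} are introduced there as the coefficients in the expansion of $\nu_0(y_l)$, so they are our $\lambda_j(y_l)$. Theorem~\ref{T:main} is therefore Bezerra's theorem, with the sharper error term of \cite{BMRT}. Rule (b) replaces the recursion printed in \cite[Lemma 1.5]{Be}, which omits some terms (Remark~\ref{R:check}).

Two observations shorten the proof.
\begin{itemize}
\item There is no need to return from the cavity system to the full one. Expanded at $t=0$, the identity $\nu(P^+)=\nu(Q^+)$ is already a closed triangular system for the moments of $\nu_0$. Nothing has to be inverted except the number $1-\beta^2$.
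\item The induction runs downwards from a degree that we may take as large as we please. Hence any bound $|y_{1,2}|\lesssim N^{-\delta}$ with $\delta>0$, valid for all moments, is enough to start it. We prove such a bound directly, for all $t$ at once. The sharp moment bounds then follow from the expansion (Remark~\ref{R:sharp}).
\end{itemize}

The individual tools are known. The derivative formula and the use of parity and of symmetry between sites belong to Talagrand's cavity method \cite{Ta}. The identity $\nu(P^+)=\nu(Q^+)$ and the extraction of the factor $1-\beta^2$ occur in both \cite{BMRT} and \cite{Be}. The combination of the second moment method with Gaussian concentration is also Talagrand's \cite{Ta}. Crude tail bounds have been used elsewhere to control cavity remainders; see for instance \cite[Section 5.1]{KN}. We use no result on the SK model without proving it.

Section~\ref{S:diff} proves the derivative formula, and Section~\ref{S:prel} the identity and the rough bound. Sections~\ref{S:lemma} and~\ref{S:thm} prove Lemma~\ref{L:main} and Theorem~\ref{T:main}.

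\section{The derivative formula}\label{S:diff}

\begin{proposition}\label{P:diff}
For every polynomial $f$ and every $t\in[0,1]$, we have $\frac{d}{dt}\nu_t(f)=\nu_t(Df)$.
\end{proposition}

\begin{proof}
We may assume that $f$ is a monomial with largest label $n$. Regard $\langle f\rangle_t$ as a function of the variables $x_\sigma=\beta H_t(\sigma)$. It is smooth with bounded derivatives, and
\[
\partial_\sigma\langle f\rangle_t=\Big\langle f\Big(\sum_{a\le n}\mathbf 1_{\sigma^a=\sigma}-n\mathbf 1_{\sigma^{n+1}=\sigma}\Big)\Big\rangle_t .
\]
The same formula with $n+1$ replicas gives the second derivatives. Moreover $\frac d{dt}\E[x_{\sigma^1}x_{\sigma^2}]=\beta^2y_{1,2}$. So for $0<t<1$, Gaussian integration by parts gives
\[
\frac d{dt}\nu_t(f)=\frac{\beta^2}2\sum_{a\le n+1}\ \sum_{b\le n+2}u_av_b\,\nu_t(f\,y_{a,b}),
\]
where $u=(1,\ldots,1,-n)$, $v=(1,\ldots,1,-n-1)$ and $y_{a,b}=y_{b,a}$. The terms with $a=b$ cancel, because $y_{a,a}=1-1/N$ and $\sum_{a\le n+1}u_av_a=0$. By symmetry between replicas, $\nu_t(fy_{a,n+2})=\nu_t(fy_{a,n+1})$ for $a\le n$. The remaining terms thus add up to $\beta^2\nu_t(f\Delta_n)$. The formula extends to $t=0$ and $t=1$ by continuity.
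\end{proof}

\section{An identity and a rough bound}\label{S:prel}

\begin{proposition}\label{P:sym}
If a monomial $Y$ is not even, then $\nu_0(Y)=0$. If $P=y_{a,b}Q$ is an even monomial, then
\begin{equation}\label{E:sym}
\nu(P^+)=\nu(Q^+),\qquad \nu_0(Q)=0,\qquad \nu_0(DQ)=\beta^2\nu_0(P).
\end{equation}
\end{proposition}

\begin{proof}
If the label $a$ occurs an odd number of times in $Y$, then flipping $\epsilon_a$ changes the sign of $Y$. This flip preserves $\langle\cdot\rangle_0$, so $\nu_0(Y)=0$.

The labels that occur an odd number of times in $Q$ are exactly $a$ and $b$. Hence $Q$ is not even. The only even monomial in $DQ$ is $y_{a,b}Q=P$, and it has coefficient $\beta^2$ by \eqref{E:D}. This proves the last two identities.

Finally, let $Q(R)$ denote $Q$ with overlaps substituted for its variables. The same parity count gives $P^+=R_{a,b}Q(R)$ and $Q^+=\epsilon_a\epsilon_bQ(R)$. By symmetry between sites, $\nu(\sigma_i^a\sigma_i^bQ(R))$ does not depend on $i$. Its average over $i$ is $\nu(P^+)$, and its value at $i=N$ is $\nu(Q^+)$.
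\end{proof}

The rough bound uses two textbook inequalities. The Paley--Zygmund inequality gives $\Prob(W\ge\frac12)\ge1/(4\E W^2)$ when $W\ge0$ and $\E W=1$. Gaussian concentration \cite[Theorem 5.6]{BLM} says that an $L$-Lipschitz function $\Phi$ of a standard Gaussian vector satisfies $\Prob(|\Phi-\E\Phi|\ge s)\le2e^{-s^2/(2L^2)}$ for all $s>0$.

\begin{proposition}\label{P:rough}
Let $0\le\beta<1$. If $Y$ is a monomial of degree $d$, then $\nu_t(Y)=O(N^{-d/6})$, uniformly in $t\in[0,1]$.
\end{proposition}

\begin{proof}
Write $y=y_{1,2}$, $W=Z_t/\E Z_t$, $\gamma=(1+\beta^2)/2<1$ and $c=(1-\beta^2)/4$. The variance of $H_t(\sigma)$ does not depend on $\sigma$, and
\[
\E\big[H_t(\sigma^1)H_t(\sigma^2)\big]=\frac{Ny^2}2-\frac{N-1}{2N}+ty\le\frac{Ny^2}2+1 .
\]
Let $\Av$ be the uniform average over $(\sigma^1,\sigma^2)$, under which $Ny$ is a sum of $N-1$ independent signs. Let $G$ be a standard Gaussian variable. Using $\cosh x\le e^{x^2/2}$, we get
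\begin{align}
\E\big[W^2\langle e^{cNy^2}\rangle_t\big]
&=\Av\exp\Big(cNy^2+\beta^2\E\big[H_t(\sigma^1)H_t(\sigma^2)\big]\Big)\nonumber\\
&\le e\,\Av e^{\gamma Ny^2/2}
=e\,\E\cosh^{N-1}\big(G\sqrt{\gamma/N}\big)\nonumber\\
&\le e\,(1-\gamma)^{-1/2}=:K.\label{E:second}
\end{align}
In particular $\E W^2\le K$, so $\Prob(W\ge\frac12)\ge1/(4K)$.

Each partial derivative of $\log W$ with respect to a $g_{i,j}$ is at most $N^{-1/2}$ in absolute value, so $\log W$ is $\sqrt N$-Lipschitz. Apply Gaussian concentration with $s=\sqrt{2N\log(9K)}$. As $2/(9K)<1/(4K)$, the events $W\ge\frac12$ and $|\log W-\E\log W|<s$ intersect. Hence $\E\log W\ge-s-\log2\ge-\frac12N^{2/3}$ for large $N$. A second application gives
\[
\Prob\big(\log W<-N^{2/3}\big)\le2e^{-N^{1/3}/8}.
\]
Outside this event we have $1\le e^{2N^{2/3}}W^2$. By Markov's inequality and \eqref{E:second},
\[
\nu_t\big(\mathbf 1_{cNy^2>3N^{2/3}}\big)\le2e^{-N^{1/3}/8}+Ke^{-N^{2/3}} .
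\]
Since $|y|\le1$, it follows that $\nu_t(|y|^d)=O(N^{-d/6})$. Finally, H\"older's inequality gives $|\nu_t(Y)|\le\nu_t(|y|^d)$.
\end{proof}

Let $k\ge0$ and $M=6(k+1)$. For any polynomial $f$, all monomials in $D^Mf$ have degree at least $M$. So Taylor's formula with the Lagrange remainder, together with Propositions~\ref{P:diff} and~\ref{P:rough}, gives
\begin{equation}\label{E:taylor}
\nu(f)=\sum_{0\le r<M}\frac{\nu_0(D^rf)}{r!}+O(N^{-k-1}).
\end{equation}

\section{Proof of Lemma~\ref{L:main}}\label{S:lemma}

\begin{proof}
Say that a monomial $Y$ has property $\mathcal H_k$ if $\nu_0(Y)$ has an expansion \eqref{E:exp} whose coefficients $\lambda_j(Y)$, $j\le k$, vanish when $2j<\deg Y$. The coefficients of such an expansion are unique. They therefore do not depend on $k$, and they extend linearly to polynomials.

We prove by induction on $k$ that every monomial has $\mathcal H_k$. For $k=-1$ this only says that $\nu_0(Y)=O(1)$. Let $k\ge0$, assume $\mathcal H_{k-1}$ for all monomials, and put $M=6(k+1)$.

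We use downward induction on the degree. Monomials of degree at least $M$ have $\mathcal H_k$, with zero coefficients, by Proposition~\ref{P:rough}. So do monomials that are not even, by Proposition~\ref{P:sym}. Also $\nu_0(1)=1$. It remains to treat an even monomial $P=y_{a,b}Q$ of degree $d<M$, assuming $\mathcal H_k$ in all degrees above $d$.

Expand $\nu(Q^+-P^+)=0$ by \eqref{E:plus} and \eqref{E:taylor}. By \eqref{E:sym}, the three terms $\nu_0(Q)+\nu_0(DQ)-\nu_0(P)$ add up to $-(1-\beta^2)\nu_0(P)$. Moving them to the other side, we obtain
\begin{align}
(1-\beta^2)\nu_0(P)={}&\sum_{2\le r<M}\frac{\nu_0(D^rQ)}{r!}-\sum_{1\le r<M}\frac{\nu_0(D^rP)}{r!}\nonumber\\
&+\sum_{i=1}^d\frac1{N^i}\sum_{0\le r<M}\frac{\nu_0\big(D^r(Q_i-P_i)\big)}{r!}+O(N^{-k-1}).\label{E:key}
\end{align}
The monomials in the first line on the right have degree above $d$, so they have $\mathcal H_k$. Those in the second line come with a factor $N^{-i}$, $i\ge1$, so $\mathcal H_{k-1}$ expands their contribution with error $O(N^{-k-1})$. As $1-\beta^2\neq0$, this proves \eqref{E:exp} for $P$.

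Comparing the coefficients of $N^{-j}$ in \eqref{E:key}, for $j\le k$, gives rule (b). The terms of (b) with $r\ge M$ vanish, since they involve only degrees at least $M$.

Lastly, suppose that $2j<d$. In the first two sums of (b), all degrees exceed $d>2j$. In the third, the monomials of $D^r(Q_i-P_i)$ have degree at least
\[
d-1-i\ \ge\ d-2i\ >\ 2(j-i).
\]
So every term vanishes, and $\lambda_j(P)=0$. Thus $P$ has $\mathcal H_k$. This completes both inductions, and rule (a) has been proved along the way.
\end{proof}

\section{Proof of Theorem~\ref{T:main}}\label{S:thm}

\begin{proof}
Take $P=y_{1,2}^2$ and $Q=y_{1,2}$ in \eqref{E:sym}. This gives $\nu(R_{1,2}^2)=1/N+\nu(y_{1,2})$. By \eqref{E:taylor} and Lemma~\ref{L:main}, with $M=6(k+1)$,
\[
\nu(R_{1,2}^2)=\frac1N+\sum_{j=0}^k\frac1{N^j}\sum_{0\le\ell<M}\frac{\lambda_j(D^\ell y_{1,2})}{\ell!}+O(N^{-k-1}).
\]
The monomials of $D^\ell y_{1,2}$ have degree $\ell+1$, and $y_{1,2}$ is not even. By rule (a), the terms with $j=0$, with $\ell=0$ or with $\ell\ge2k$ vanish. This is the first formula for $c_j(\beta)$. The second follows from \eqref{E:rho} and rule (a).
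\end{proof}

\begin{remark}\label{R:sharp}
For any monomial $Y$ of degree $d$, the same argument applied to \eqref{E:plus} expands $\nu(Y^+)$ to all orders. The coefficient of $N^{-j}$ is $\sum_{i\le j}\sum_r\lambda_{j-i}(D^rY_i)/r!$, which vanishes when $2j<d$. This is the general statement \cite[Theorem 1.1]{BMRT}. Taking $Y=y_{1,2}^{2p}$ gives the sharp bound $\nu(R_{1,2}^{2p})=O(N^{-p})$ for each fixed $\beta<1$.
\end{remark}

\begin{remark}\label{R:check}
As a check, we recover \eqref{E:two}. Put $\kappa=1/(1-\beta^2)$. When $\deg P=2j$, rule (b) reduces to Wick's rule $\lambda_j(P)=\kappa\lambda_{j-1}(Q_1)$. For distinct pairs $e,e'$ of labels, this gives
\[
\lambda_1(y_e^2)=\kappa,\qquad\lambda_2(y_e^4)=3\kappa^2,\qquad\lambda_2(y_e^2y_{e'}^2)=\kappa^2,
\]
and $\lambda_2$ vanishes on all other monomials of degree four. It follows that $\lambda_2(D^3y_{1,2})=0$ and $\lambda_2(D^2y_{1,2}^2)=2\beta^4\kappa^2$. For the triangle, rule (b) reads
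\[
(1-\beta^2)\lambda_2(y_{1,2}y_{1,3}y_{2,3})=\beta^4\kappa^2+2\beta^2\kappa+1=\kappa^2 .
\]
The even part of $D^2y_{1,2}$ is $-4\beta^4y_{1,2}y_{1,3}y_{2,3}$. Hence
\[
(1-\beta^2)\lambda_2(y_{1,2}^2)=-2\beta^4\kappa^3-\beta^4\kappa^2-2\beta^2\kappa-1 .
\]
We conclude that $1+c_1=\kappa$ and
\[
c_2=\beta^2\lambda_2(y_{1,2}^2)-2\beta^4\kappa^3=-\beta^2(1+\beta^2)\kappa^4,
\]
in agreement with \eqref{E:two}.

Note that $\lambda_2(y_{1,2}^2)\to-1$ as $\beta\to0$. This matches the exact value $\nu_0(y_{1,2}^2)=(N-1)/N^2$ at $\beta=0$. In the formula printed in \cite[Lemma 1.5(c)]{Be}, every nonzero term for this coefficient carries a factor $\beta^2$. That formula is therefore incomplete, and rule (b) should be used in its place.
\end{remark}

\end{document}
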